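\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gmip}{\mathcal{G}_{MIP}}
\DeclareMathOperator{\gap}{gap}

\title{The number of augmentations in Mixed Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the number of steps that augmentation algorithms need to solve a general mixed integer linear program (MIP). We prove that a greedy algorithm, run on the smallest universal set of integer moves, finds an optimal solution in a number of steps that is polynomial in the encoding length of the constraint matrix alone, for arbitrary real costs, right-hand sides and bounds. We also extend the Goldberg--Tarjan bound for minimum-mean cycle cancelling to steepest descent on every Graver basis. For integer programs, this replaces the exponential bound of De Loera, Hemmecke and Lee by a polynomial in the dimension and the largest subdeterminant. The same analysis applies to a finite test set for MIPs. In contrast, on Hemmecke's infinite test set, steepest descent needs exponentially many steps for a fixed $2\times 6$ matrix.
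\end{abstract}

\section{Introduction}

A test set guarantees that a non-optimal solution can be improved, but it does not say how many improvements are needed. For network flows, this second question led to some of the classical strongly polynomial algorithms, such as minimum-mean cycle cancelling \cite{GT89}. For general linear programs (LPs) and integer programs (IPs), it was studied by De Loera, Hemmecke and Lee \cite{DHL15}. They proved that steepest descent takes at most as many steps as there are circuits or Graver basis elements, respectively. This bound depends only on the constraint matrix, although it is exponential in general. They left MIPs aside because the mixed integer analogue of the Graver basis, due to Hemmecke \cite{Hem03}, can be infinite.

Finite substitutes for that set were developed in \cite{CGST86,Hem03,KW03}. Recently, Puerto and Ruiz Alba \cite{PR25} gave a finite \emph{double test set}, in which a move of the integer variables is completed by circuits of the continuous part, and a finite universal test set for integer right-hand sides. They point out that the bounds of \cite{DHL15} do not cover MIPs, they expect their own algorithm to visit exponentially many bases, and they ask for a suitable augmentation scheme. Other work on MIPs gives norm bounds for Hemmecke's set \cite{BKLO} and computational results for scaling methods \cite{LPPP18}. To our knowledge, no polynomial bound on the number of test set steps in terms of the matrix alone has been proved for MIPs.

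Such bounds are known in the two pure cases. For LPs, Dadush, Koh, Natura and V\'egh \cite{DKNV} obtain one by combining minimum-ratio steps with steps that reduce the support, and Ekbatani, Natura and V\'egh \cite{ENV22} bound steepest descent by a polynomial in the dimension and the circuit imbalance. Both proofs rely on LP duality. (When the target vertex is known, even strongly polynomial circuit walks exist \cite{Nat26}.) For IPs, Kouteck\'y, Levin and Onn \cite{KLO18} shrink the right-hand side by proximity and the cost vector by the method of Frank and Tardos \cite{FT87}. These techniques do not carry over directly. A MIP has a duality gap, the fractional part of its right-hand side cannot be rounded away, and the cost of an integer move is a nonlinear function that involves products of costs and right-hand sides.

Our contribution consists of three results. Let the matrix have $n$ columns, a kernel of dimension $d$ and largest subdeterminant $\Delta$. First, we show that every rule that closes a fixed fraction of the optimality gap, combined with a simple purification, terminates after a number of steps that does not depend on the costs, the right-hand side or the bounds (Theorem~\ref{th:scales}). As a consequence, every MIP with real data is solved in $O(d^2n\log(n\Delta))$ greedy rounds (Theorem~\ref{th:main}). With a larger finite set of moves and one solution of the relaxation, $O(n\log(n\Delta))$ steps suffice, even for separable convex objectives (Theorem~\ref{th:convex}).

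Second, we prove that steepest descent on a Graver basis whose elements have $1$-norm at most $\Gamma$ takes $O(nd\,\Gamma\log^2(2\Gamma))$ steps (Theorem~\ref{th:steep}). For IPs this is polynomial in $n$ and $\Delta$. For MIPs with integer right-hand sides and bounds, it gives a strongly polynomial number of steps whenever $\Delta$ is bounded. Third, we show that the theorem of De Loera, Hemmecke and Lee fails for Hemmecke's test set, where the number of steepest descent steps is not bounded by any function of the matrix (Theorem~\ref{th:lower}).

Section~\ref{se:review} fixes the notation and collects the known tools. Section~\ref{se:sets} presents two finite sets of moves that guarantee geometric progress. Section~\ref{se:algo} contains the augmentation algorithm and our main bound, and Section~\ref{se:steep} treats steepest descent. Section~\ref{se:end} closes with some open questions.

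\section{Review of Test Sets and Known Tools}\label{se:review}

Our terminology follows \cite{DHL15,PR25}. We consider the program
\begin{equation}\tag{MIP}\label{eq:mip}
\min\{c^Tx \mid Ax=b,\ 0\le x\le u,\ x\in\X=\R^{n_R}\times\Z^{n_I}\}.
\end{equation}
The matrix $A=(A^R,A^I)\in\Z^{m\times n}$ has rank $m$, with $1\le m<n$, and vectors are split as $x=(x^R,x^I)$. We put $d=n-m$ and let $\Delta$ be the largest absolute value of a subdeterminant of $A$. Nothing is assumed about the rank of $A^R$, so IPs are included.

The vectors $b$, $c$ and $u$ are real, and entries of $u$ may be infinite. We say that the data are \textbf{integral} if $b$ and the finite entries of $u$ are integers; $c$ remains arbitrary. We assume that \eqref{eq:mip} has an optimal solution and that a feasible one is given. For a feasible $x$, $\gap(x)$ is $c^Tx$ minus the optimal value. A \textbf{step} leads from a feasible solution to another whose cost is not larger. Logarithms are in base $2$.

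We write $v\sqsubseteq w$ if $v_jw_j\ge0$ and $|v_j|\le|w_j|$ for all $j$. A sum is \textbf{conformal} if all its terms lie in one closed orthant. In that case the $1$-norms of the terms add up. Moreover, if $x$ and $x+w$ satisfy the bounds, so does $x+v$ for every $v\sqsubseteq w$. We use three families of directions.
\begin{itemize}
\item The \textbf{circuits} of $A$ are the support-minimal nonzero vectors of $\ker A$, scaled to have coprime integer entries. They have at most $m+1$ nonzero entries, each of absolute value at most $\Delta$. Every vector of $\ker A$ is a conformal sum of positive multiples of at most $d$ circuits. A circuit $s$ with $s^I=0$ is a \textbf{padded circuit}.
\item The \textbf{Graver basis} $\G(L)$ of a rational lattice $L\subset\R^n$ is the finite set of $\sqsubseteq$-minimal elements of $L\setminus\{0\}$ \cite{Gra75}. If $L$ has rank $d$, every vector of $L$ is a conformal sum of positive integer multiples of at most $2d-1$ elements of $\G(L)$ \cite{CFS86}; see also \cite{Seb90}.
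\item Let $\ker_\X(A)=\ker A\cap\X$. We call $t$ \textbf{irreducible} if it is $\sqsubseteq$-minimal in $\ker_\X(A)\setminus\{0\}$ and $t^I\ne0$. The \textbf{MIP Graver test set} $\gmip(A)$ consists of the irreducible vectors and the padded circuits \cite{Hem03}.
\end{itemize}

Suppose that $\ker A\cap\Z^n\subseteq S\subseteq\ker A$ and that $t$ is $\sqsubseteq$-minimal in $S\setminus\{0\}$. Then either $t$ is a circuit, or all the coefficients in a conformal decomposition of $t$ into circuits are less than one. Hence
\begin{equation}\label{eq:norm}
\|t\|_\infty\le d\Delta,\qquad \|t\|_1\le d(m+1)\Delta .
\end{equation}

Our last tool is a lemma of Goemans, published by Radzik \cite{Rad98}. We include a proof because we need a version for the $1$-norm.

\begin{lemma}\label{le:goemans}
Let $w\in\R^N$, let $K$ be a positive integer, and let $h_1,\dots,h_p\in\Z^N$ have $1$-norm at most $K$. If all the numbers $w^Th_i$ are positive and $w^Th_{i+1}\le\frac12w^Th_i$ for $i<p$, then $p\le 2N\log(9K)$.
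\end{lemma}

\begin{proof}
Each $w^Th_i$ exceeds the sum of all the later ones, so the $2^p$ subset sums of the $h_i$ are distinct. They are integer vectors of $1$-norm at most $pK$, and there are at most $2^N\binom{N+pK}{N}\le(2e(1+pK/N))^N$ such vectors. With $s=p/N$ we get $2^s\le2e(1+s)K\le9K\,2^{s/2}$, so $s\le2\log(9K)$.
\end{proof}

\section{Augmenting Sets with Guaranteed Progress}\label{se:sets}

In this section we describe two finite sets, each of which always contains a move that closes a fraction $1/(3d)$ of the gap. The first works for all real data, and the second is an ordinary test set for integral data.

\subsection{Real data}

Let $\G^I(A)$ be the set of integer parts of the irreducible vectors. It is finite by \eqref{eq:norm}, even when $\gmip(A)$ is not.

\begin{example}
For the matrix $A=(1,-1\mid 2)$ studied in \cite{PR25}, the irreducible vectors are $\pm(-\theta,2-\theta,1)^T$ with $0\le\theta\le2$. Hence $\G^I(A)=\{\pm1\}$.
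\end{example}

\begin{remark}\label{re:minimal}
No element of $\G^I(A)$ can be omitted. Let $t=t^+-t^-$ be irreducible, where $t^+$ and $t^-$ are its positive and negative parts. For $b=At^-$, $u=t^++t^-$ and $c=-t$, the only feasible solutions are $t^-$ and the better one $t^+$. Furthermore, the entries of $t^I$ are coprime, since otherwise $t$ could be divided by their common factor. Thus $\G^I(A)$ is contained in every set of integer vectors whose integer multiples provide the improving integer moves for all real data. The same instances show that, for real data, there is in general no finite universal set of full directions.
\end{remark}

The next lemma is an integer Carath\'eodory theorem for the infinite set $\gmip(A)$. Its proof adapts the argument of Cook, Fonlupt and Schrijver \cite{CFS86}.

\begin{lemma}\label{le:cara}
Every $t\in\ker_\X(A)$ is a conformal sum of at most $3d$ terms, each of which is a positive integer multiple of an irreducible vector or a positive real multiple of a padded circuit.
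\end{lemma}

\begin{proof}
Fix a closed orthant $O$ containing $t$, and call $v\in\ker A$ continuous if $v^I=0$. We first show that every $r\in\ker_\X(A)\cap O$ is a sum of finitely many irreducible vectors in $O$ and one continuous vector in $O$. We use induction on $\|r^I\|_1$, the case $r^I=0$ being clear. Let $v\sqsubseteq r$ be a continuous vector of maximum $1$-norm. Then no nonzero continuous $v'$ satisfies $v'\sqsubseteq r-v$. Hence $r-v$ is either irreducible or a conformal sum of two vectors of $\ker_\X(A)$ with nonzero integer parts, to which the induction hypothesis applies.

Now consider all finite representations
\[
t=\sum_i\lambda_ih_i+\sum_j\mu_js_j,\qquad \lambda,\mu\ge0,
\]
with irreducible vectors $h_i\in O$, padded circuits $s_j\in O$ and real coefficients. At least one exists, and all satisfy $\sum_i\lambda_i\le\|t^I\|_1$. Let $\nu$ be the supremum of $\sum_i\lambda_i$, and take a representation with $\sum_i\lambda_i>\nu-1$. If its vectors are kept fixed, the possible coefficients form a polytope whose equations have rank at most $d$. By passing to a vertex that maximizes $\sum_i\lambda_i$, we may assume that at most $d$ coefficients are nonzero.

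The vector $r=\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)h_i$ lies in $\ker_\X(A)\cap O$, because $r^I=t^I-\sum_i\lfloor\lambda_i\rfloor h_i^I$. Write it as a sum of $k$ irreducible vectors and a continuous vector $v$, all in $O$. This gives another representation of $t$, so
\[
\sum_i\lfloor\lambda_i\rfloor+k\le\nu<\sum_i\lambda_i+1\le\sum_i\lfloor\lambda_i\rfloor+d+1 .
\]
Thus $k\le d$. Finally, $v+\sum_j\mu_js_j$ is a conformal sum of multiples of at most $d$ padded circuits. Together with the $k$ irreducible vectors and the nonzero terms $\lfloor\lambda_i\rfloor h_i$, these are at most $3d$ terms.
\end{proof}

For $z\in\Z^{n_I}$, let $f(z)$ be the optimal value of the LP obtained from \eqref{eq:mip} by fixing $x^I=z$. We call this LP a \textbf{slice}, and put $f(z)=\infty$ if it is infeasible.

\begin{definition}
Let $G\subset\Z^{n_I}$ be a finite set containing $\G^I(A)$. A \textbf{best double step} from a feasible $x$ chooses $g\in G\cup\{0\}$ and $\alpha\in\Z_{\ge0}$ that minimize $f(x^I+\alpha g)$, and moves to an optimal solution of that slice.
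\end{definition}

This is a step of the double test set method of \cite{PR25}, with a step length added. The minimum exists because, for each $g$, the function $\alpha\mapsto f(x^I+\alpha g)$ is bounded below on the integers and extends to a polyhedral convex function of a real $\alpha$.

\begin{proposition}\label{pr:double}
A best double step from a feasible $x$ lowers the cost by at least $\gap(x)/(3d)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{le:cara} to $x^*-x$, where $x^*$ is optimal. One of the terms, say $v$, satisfies $-c^Tv\ge\gap(x)/(3d)$. The point $x+v$ is feasible and lies in one of the slices that are compared.
\end{proof}

\subsection{Integral data}

As in \cite{PR25}, a feasible $y$ is a \textbf{basic-integer solution} if the columns of $A^R$ with $0<y_j<u_j$ are linearly independent. Some optimal solution is of this kind, since we may take an optimal vertex of an optimal slice. If the data are integral, Cramer's rule shows that $qy\in\Z^n$, where $q$ is $1$ or the absolute value of a nonzero subdeterminant of $A^R$. Following an idea of Cook et al.\ \cite{CGST86}, we therefore work in lattices with prescribed denominators.

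\begin{definition}
For a positive integer $q$, let $L_q=\ker A\cap\big(\frac1q\Z^{n_R}\times\Z^{n_I}\big)$, and put
\[
\T(A)=\bigcup_{q=1}^{\Delta^2}\G(L_q).
\]
A \textbf{best single step} from $x$ moves to a cheapest feasible point $x+\alpha t$ with $t\in\T(A)$ and $\alpha\in\Z_{\ge0}$.
\end{definition}

The set $\T(A)$ is finite and contains all the circuits. By \eqref{eq:norm}, its elements have polynomial encoding length.

\begin{proposition}\label{pr:single}
Assume that the data are integral, and let $x$ be a feasible solution that differs from a basic-integer solution by an integer vector. Then a best single step from $x$ lowers the cost by at least $\gap(x)/(2d)$.
\end{proposition}

\begin{proof}
Let $x^*$ be an optimal basic-integer solution. Each of $x$ and $x^*$ has a common denominator at most $\Delta$, so $x^*-x\in L_q$ for some $q\le\Delta^2$. This vector is a conformal sum of fewer than $2d$ integer multiples of elements of $\G(L_q)$. Each term can be added to $x$, and the cheapest one gives the claimed gain.
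\end{proof}

\begin{remark}
In particular, $\T(A)$ improves every non-optimal basic-integer solution, which is the property established in \cite{PR25} for a different finite set. At other solutions, steps of zero gain may be unavoidable. For instance, consider maximizing $x_3$ subject to $x_1+x_2+x_3=1$, $x\ge0$ and $x_3\in\Z$. The only improving direction at $(\theta,1-\theta,0)^T$ is $(-\theta,\theta-1,1)^T$, which varies with $\theta$.
\end{remark}

\section{The augmentation algorithm}\label{se:algo}

With real data, geometric progress does not imply termination, even for network flows \cite{MS00}. With integer $b$, $c$ and $u$, it only gives a bound that grows with these vectors. We avoid both problems by keeping the iterates in a set of solutions whose gaps have few different orders of magnitude.

\subsection{Anchored solutions}

\begin{definition}
An index $j$, real or integer, is \textbf{loose} at $x$ if $\Delta\le x_j\le u_j-\Delta$. A feasible solution $x$ is \textbf{anchored} if
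\begin{enumerate}
\item[(i)] $x-y\in\Z^n$ for some basic-integer solution $y$, and
\item[(ii)] the columns of $A$ that are loose at $x$ are linearly independent.
\end{enumerate}
\end{definition}

Condition (i) controls the fractional part of $x$, and condition (ii) controls its position up to a bounded error. Both can be enforced by linear algebra, through a mixed integer version of the usual passage to a vertex \cite{DHL15,DKNV}. We call a circuit $g$ \textbf{admissible} if $c^Tg<0$, or if $c^Tg=0$ and $g$ has a negative entry. For every circuit $g$, at least one of $\pm g$ is admissible.

\begin{algorithm}[H]
\caption{Anchoring Procedure}\label{alg:anchor}
\begin{algorithmic}[1]
\State \textbf{input} a feasible solution $x$.
\State \textbf{output} an anchored solution whose cost is not larger.
\While{there is a circuit supported on the real indices with $0<x_j<u_j$}
  \State choose an admissible one and add its largest feasible real multiple to $x$
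\EndWhile
\While{there is a circuit supported on the indices that are loose at $x$}
  \State choose an admissible one and add its largest feasible integer multiple to $x$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{le:anchor}
Algorithm~\ref{alg:anchor} is correct and makes at most $2d$ steps.
\end{lemma}

\begin{proof}
The multiples are finite because $x\ge0$ and \eqref{eq:mip} is bounded. In either loop, a step changes only coordinates in the current index set, so no index enters this set. Some index in the support of the circuit leaves it; in the second loop, this is because one more copy of the circuit would fit otherwise. Hence the nullity of the corresponding columns, which is at most $d$, decreases in each step. The first loop ends at a basic-integer solution. The second adds only integer vectors, and it ends when (ii) holds.
\end{proof}

\begin{algorithm}[H]
\caption{Greedy Augmentation Algorithm}\label{alg:main}
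\begin{algorithmic}[1]
\State \textbf{input} \eqref{eq:mip}, a feasible solution $x$, and a finite set $G\supseteq\G^I(A)$ (or $\T(A)$, if the data are integral).
\State \textbf{output} an optimal solution.
\Repeat
  \State apply Algorithm~\ref{alg:anchor} to $x$
  \State update $x$ by a best double step (or by a best single step)
\Until{this last step does not lower the cost}
\end{algorithmic}
\end{algorithm}

\subsection{Counting the steps}

The cost of an anchored solution is not a linear function of its integer part, and the solution itself may be very large or irrational. The key observation is that its gap is nevertheless a combination, with small rational coefficients, of $O(dn)$ real numbers that depend only on the instance.

\begin{lemma}\label{le:bilinear}
For every instance of \eqref{eq:mip} there is a vector $w\in\R^N$, with $N\le d(4n+1)$, that has the following property. For each anchored $x$, there are $q\in\{1,\dots,\Delta^2\}$ and $h\in\Z^N$ such that
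\[
q\gap(x)=w^Th\qquad\text{and}\qquad\|h\|_\infty\le3n^2\Delta^3 .
\]
\end{lemma}

\begin{proof}
Fix an optimal solution $x^*$ and move the origin to it. The bounds on the $j$-th variable become $-x_j^*$ and $u_j-x_j^*$. List all the finite bounds, with repetitions, as $\beta_1,\dots,\beta_r$, where $r\le2n$. Write $\{\beta\}=\beta-\lfloor\beta\rfloor$ and put
\[
\omega=\big(1,\lfloor\beta_1\rfloor,\dots,\lfloor\beta_r\rfloor,\{\beta_1\},\dots,\{\beta_r\}\big)^T .
\]
We say that a real number has height at most $H$ if it equals $a^T\omega$ for an integer vector $a$ with $\|a\|_\infty\le H$.

Let $x$ be anchored and let $y$ be as in (i). The vectors $\xi=x-x^*$ and $\eta=y-x^*$ belong to $\ker_\X(A)$. Let $B$ be the set of real indices with $0<y_j<u_j$. For $i\notin B$, the number $\eta_i$ is an integer or one of the two bounds of the $i$-th variable. The columns indexed by $B$ contain a nonsingular $|B|\times|B|$ submatrix. Let $q_1\le\Delta$ be the absolute value of its determinant, with $q_1=1$ if $B$ is empty. By Cramer's rule, each $q_1\eta_j$ is a combination of the $\eta_i$, $i\notin B$, with integer coefficients of absolute value at most $\Delta$. Since $\xi-\eta\in\Z^n$, it follows that for every $j$
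\begin{equation}\label{eq:frac}
q_1\xi_j=a_j+\sum_{k=1}^r m_{jk}\{\beta_k\},\qquad a_j,m_{jk}\in\Z,\quad|m_{jk}|\le\Delta,
\end{equation}
where at most $n$ terms of the sum are nonzero.

So far, the integers $a_j$ may be arbitrarily large. If $j$ is not loose, however, then $|\xi_j-\beta_\ell|<\Delta$ for some $\ell$, and \eqref{eq:frac} gives
\[
\big|a_j-q_1\lfloor\beta_\ell\rfloor\big|\le q_1(\Delta+1)+n\Delta\le3n\Delta^2 .
\]
Substituting $a_j=(a_j-q_1\lfloor\beta_\ell\rfloor)\cdot1+q_1\lfloor\beta_\ell\rfloor$ in \eqref{eq:frac}, we see that $q_1\xi_j$ has height at most $3n\Delta^2$.

By (ii) and Cramer's rule again, there is a positive integer $q_2\le\Delta$ such that each $q_2\xi_j$ is a combination of the coordinates of $\xi$ that are not loose, with integer coefficients of absolute value at most $\Delta$. Put $q=q_1q_2$. Then $q\xi_j$ has height at most $3n^2\Delta^3$ for every $j$.

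Finally, fix a set $J$ of $d$ coordinates that determine the vectors of $\ker A$. There are real numbers $\bar c_j$ with $c^Tv=\sum_{j\in J}\bar c_jv_j$ for all $v\in\ker A$. Thus $q\gap(x)=\sum_{j\in J}\bar c_j\,(q\xi_j)$, and the vector $w$ of all products $\bar c_j\omega_k$, $j\in J$, has the required property.
\end{proof}

\begin{theorem}\label{th:scales}
Let $0<\rho\le1$, and let $x_1,\dots,x_k$ be non-optimal anchored solutions with $\gap(x_{i+1})\le(1-\rho)\gap(x_i)$ for $i<k$. Then
\[
k=O\big(\rho^{-1}dn\log(n\Delta)\big),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Keep the first solution and every $\lceil2/\rho\rceil$-th one after it. This leaves $p\ge k/\lceil2/\rho\rceil$ solutions, and the gap falls by a factor of at least $e^2>4$ from each to the next. For each of them, multiply the identity of Lemma~\ref{le:bilinear} by $\lceil\Delta^2/q\rceil$. The result has the form $q'\gap(x)=w^Th'$, where $\Delta^2\le q'<2\Delta^2$ and $h'$ is an integer vector with $\|h'\|_1\le3Nn^2\Delta^5$. These values are positive, and each is at most half of the previous one. By Lemma~\ref{le:goemans},
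\[
p\le2N\log(27Nn^2\Delta^5)=O\big(dn\log(n\Delta)\big).\qedhere
\]
\end{proof}

We can now state our main result.

\begin{theorem}\label{th:main}
For all real $b$, $c$ and $u$, and from every feasible solution, Algorithm~\ref{alg:main} with best double steps reaches an optimal solution of \eqref{eq:mip} in
\[
O\big(d^2n\log(n\Delta)\big)
\]
rounds. Each round consists of one best step and at most $2d$ circuit steps. For integral data the same holds with best single steps, and then every step is along one direction of the finite set $\T(A)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:anchor}, each best step starts at an anchored solution, and anchoring does not increase the gap. By Proposition~\ref{pr:double} or \ref{pr:single}, the best step multiplies the gap by at most $1-1/(3d)$. In particular, the algorithm stops only at an optimal solution. Theorem~\ref{th:scales} with $\rho=1/(3d)$ bounds the number of rounds.
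\end{proof}

\begin{remark}
For each $g$, the best $\alpha$ is found by solving one LP in $(x^R,\alpha)$ and comparing the slices for $\lfloor\alpha\rfloor$ and $\lceil\alpha\rceil$. Tardos' algorithm \cite{Tar86} solves a rational LP with a number of arithmetic operations that is polynomial in the encoding length of its matrix. Hence, if $G=\G^I(A)$ is given and the data are rational, Algorithm~\ref{alg:main} uses a number of arithmetic operations and roundings that is polynomial in $|G|$ and the encoding length of $A$. The search does not have to be exact: by Theorem~\ref{th:scales}, steps that attain a fraction $\delta$ of the best gain increase the number of rounds by a factor $O(1/\delta)$.
\end{remark}

\subsection{Separable convex objectives}

We now replace $c^Tx$ by $F(x)=\sum_jF_j(x_j)$, with convex functions $F_j:\R\to\R$. We assume in this subsection that $u$ is finite, and $f(z)$ denotes the minimum of $F$ over a slice. For IPs, the bound of \cite{HOW11} on the number of greedy steps depends on the values of $F$, and the objective-free bounds of \cite{EHK} grow polynomially with the entries of the Graver basis. Both dependences can be avoided, also for MIPs, if we enlarge the set of moves.

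For $0\le j\le n_I$, let $\Lambda_j=\Z^j\times(2\Z)^{n_I-j}$. Let $G_j$ be defined like $\G^I(A)$, with $\R^{n_R}\times\Lambda_j$ in place of $\X$. Up to rescaling coordinates, $G_j$ is the set $\G^I$ of the matrix obtained by doubling the last $n_I-j$ columns of $A$. Thus it is finite and depends only on $A$. It may be larger than $\G^I(A)$, but it comes from a matrix with the same sparsity pattern and with entries at most twice as large.

Our method is proximity scaling \cite{HS90}, applied to one coordinate at a time, as Tamura does for M-convex functions \cite{Tam05}. We use the standard inequality \cite{MSW04}
\begin{equation}\label{eq:super}
F(x+v)+F(x+v')\le F(x)+F(x+v+v')\qquad\text{if $v+v'$ is a conformal sum.}
\end{equation}

\begin{theorem}\label{th:convex}
Given a feasible solution and an optimal solution $\hat x$ of the continuous relaxation, one reaches an optimal solution by at most $d$ circuit steps followed by
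\[
n_I\lceil\log(2d\Delta+1)\rceil
\]
further steps. Each of the latter compares slices $x^I+2^kg$, $g\in G_j\cup\{0\}$, for one predetermined pair $(k,j)$.
\end{theorem}

\begin{proof}
Write $\hat x-x=\sum_i\lambda_ig_i$ as a conformal sum with at most $d$ circuits, and add the vectors $\lfloor\lambda_i\rfloor g_i$ to $x$ one at a time. If $v$ is the next of these vectors, then $\hat x-x=v+v'$ conformally. The point $x+v'$ is feasible for the relaxation, so $F(x+v')\ge F(\hat x)$, and \eqref{eq:super} gives $F(x+v)\le F(x)$. We end at a feasible $x_0$ with $\|x_0-\hat x\|_\infty\le d\Delta$. The same procedure, started at an optimal solution, shows that some optimal solution is also within $d\Delta$ of $\hat x$. We may therefore add the bounds $\|x^I-x_0^I\|_\infty\le2d\Delta$, putting $f=\infty$ outside them.

Let $K=\lceil\log(2d\Delta+1)\rceil$ and $z=x_0^I$. For $k=K-1,\dots,0$ and, within each $k$, for $j=1,\dots,n_I$, replace $z$ by a minimizer of $f$ over $z+2^k(G_j\cup\{0\})$ and move to an optimal solution of its slice. We claim that $z$ minimizes $f$ over $z+2^k\Lambda_{j-1}$ before step $(k,j)$, and over $z+2^k\Lambda_j$ after it. The last instance of the claim is the theorem.

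Before the first step the claim holds, because $z$ is the only point of $z+2^K\Z^{n_I}$ within the bounds. Since $2^k\Lambda_{n_I}=2^{k-1}\Lambda_0$, it remains to analyse a single step. Put $\Lambda=2^k\Lambda_j$ and $\Lambda'=2^k\Lambda_{j-1}$. Let $x$ be optimal in the slice of $z$, and let $y$ be optimal among the feasible solutions with $y^I\in z+\Lambda$. If $y^I-z\in\Lambda'$, then $z$ is already a minimizer over $z+\Lambda$.

Otherwise, apply Lemma~\ref{le:cara}, for the matrix with doubled columns, to $2^{-k}(y-x)$. Not all the irreducible summands have their integer part in $\Lambda_{j-1}$. We thus obtain a conformal sum $y-x=t+r$ in $\ker A$ with $t^I\in2^kG_j\setminus\Lambda'$. As $\Lambda'$ has index two in $\Lambda$, we have $r^I\in\Lambda'$, and so $F(x+r)\ge F(x)$. By \eqref{eq:super}, $f(z+t^I)\le F(x+t)\le F(y)$. Hence the step finds a minimizer over $z+\Lambda$.
\end{proof}

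\section{Steepest descent}\label{se:steep}

We return to linear objectives. \textbf{Steepest descent} on a test set chooses, among its feasible improving directions, one that maximizes $-c^Tt/\|t\|_1$, and adds its largest feasible multiple \cite{DHL15}. On a Graver basis, the multiples are integers. Ties are broken arbitrarily, and no anchoring is performed.

\subsection{Finite test sets}

Let $L\subset\Z^n$ be a lattice of rank $d\ge1$. Let $\Gamma$ and $\gamma$ be the largest $1$-norm and the largest $\infty$-norm of an element of $\G(L)$. We minimize $c^Tx$ over
\[
P=\{x\in x_0+L\mid0\le x\le u\},
\]
where $x_0\in P$ is an integer vector, the finite entries of $u$ are integers, and the cost is bounded below on $P$. Write the steps as $x_{k+1}=x_k+\alpha_kg_k$, and let $\lambda_k=-c^Tg_k/\|g_k\|_1>0$. Decomposing $y-x_k$ conformally into elements of $\G(L)$ gives
\begin{equation}\label{eq:lip}
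-c^T(y-x_k)\le\lambda_k\|y-x_k\|_1\qquad\text{for all }y\in P .
\end{equation}
For $y=x_{k+1}+g_{k+1}$, this and the triangle inequality yield $\lambda_{k+1}\le\lambda_k$. Both facts are from \cite{DHL15}.

We cut the sequence of steps into \textbf{runs}. A run continues as long as its directions lie in one closed orthant, and the first direction that violates this starts the next run.

\begin{lemma}\label{le:run}
A run has at most $n(1+\log\gamma)$ steps.
\end{lemma}

\begin{proof}
During a run, each coordinate moves towards only one of its bounds. We call the distance to that bound its slack. Since $\alpha_k$ is maximal, some coordinate $j$ blocks step $k$, meaning that its slack $r'$ after the step satisfies $r'+1\le|(g_k)_j|\le\gamma$. Its slack $r$ before the step satisfies $r+1\ge r'+|(g_k)_j|+1\ge2(r'+1)$.

Hence the slack of $j$ plus one is at most $\gamma$ after the first step that $j$ blocks. It never increases during the run, and it is at least halved by every further step that $j$ blocks. So $j$ blocks at most $1+\log\gamma$ steps of the run.
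\end{proof}

For flows and LPs, the decrease of $\lambda_k$ is proved with dual potentials \cite{GT89,ENV22}, which are not available here. Applying \eqref{eq:lip} to a whole run does not suffice either, because the run can be arbitrarily long in norm while the cancellation that ends it is small. We apply it to a short part of the run instead.

\begin{lemma}\label{le:drop}
If two consecutive runs start with steps $i$ and $k$, then $\lambda_k\le(1-1/\Gamma)\lambda_i$.
\end{lemma}

\begin{proof}
Put $g=g_k$ and $v=x_k-x_i$. The vector $v$ is the conformal sum of a list that contains $\alpha_\ell$ copies of $g_\ell$ for $i\le\ell<k$. The set $J=\{j\mid v_jg_j<0\}$ is not empty, because $g$ starts a new run. For $j\in J$, let $e_j=\min\{|v_j|,|g_j|\}$, and let $C=\sum_{j\in J}e_j\ge1$.

For each $j\in J$, mark at most $e_j$ members of the list whose $j$-th entries add up to at least $e_j$ in absolute value. This is possible because these entries are integers of the same sign with sum $v_j$. Let $v'$ be the sum of all the marked members, each counted once. Then
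\[
v'\sqsubseteq v,\qquad\|v'\|_1\le C\Gamma,\qquad|v'_j|\ge e_j\quad\text{for }j\in J .
\]

We check that $v'+g\sqsubseteq v+g$. This is clear in the coordinates outside $J$. If $j\in J$ and $|g_j|\le|v_j|$, it follows from $|g_j|\le|v'_j|\le|v_j|$. If $j\in J$ and $|g_j|>|v_j|$, then $v'_j=v_j$. Since $x_i$ and $x_i+v+g=x_k+g$ belong to $P$, so does $x_i+v'+g$.

Let $M=\|v'\|_1+\|g\|_1$, so that $M\le(C+1)\Gamma\le2C\Gamma$. We have $\min\{|v'_j|,|g_j|\}=e_j$ for $j\in J$, and therefore $\|v'+g\|_1=M-2C$. Every member of the list has steepness at least $\lambda_k$. Combining this with \eqref{eq:lip} at $x_i$, we obtain
\[
\lambda_kM\le-c^T(v'+g)\le\lambda_i(M-2C)\le\lambda_iM\Big(1-\frac1\Gamma\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:steep}
For every real $c$, steepest descent on $\G(L)$ reaches a minimizer over $P$ in at most
\[
4nd\,\Gamma\,(1+\log\gamma)\log(18\Gamma)
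\]
steps.
\end{theorem}

\begin{proof}
Suppose that at least $r$ runs occur. Consider the first directions of runs number $1,\,1+2\Gamma,\,1+4\Gamma,\dots$, of which there are at least $r/(2\Gamma)$. By Lemma~\ref{le:drop}, the steepness falls by a factor of at least $e^2>4$ from each to the next.

Replace each such direction $g$ by $h=\lceil\Gamma/\|g\|_1\rceil g$. Then $\Gamma\le\|h\|_1<2\Gamma$, so each of the positive numbers $-c^Th$ is at most half of the previous one. On the span of $L$, the cost is a linear function of $d$ suitable coordinates. Lemma~\ref{le:goemans}, with $N=d$ and $K=2\Gamma$, gives $r\le4d\,\Gamma\log(18\Gamma)$, and Lemma~\ref{le:run} bounds the length of each run. The final point is optimal because $\G(L)$ is a test set.
\end{proof}

Let $D$ be the least common multiple of the nonzero subdeterminants of $A^R$, with $D=1$ if there are none.

\begin{corollary}\label{co:steep}
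For integral data, steepest descent on the finite set $\G(L_D)$ leads from any basic-integer solution to an optimal solution of \eqref{eq:mip} in
\[
O\big(nd^2mD\Delta\log^2(nD\Delta)\big)
\]
steps. This is polynomial in $n$ and $\Delta$ for every IP, and it is $O(n^4\log^2n)$ for MIPs with bounded $\Delta$.
\end{corollary}

\begin{proof}
All basic-integer solutions, including an optimal one, lie in a single coset of $L_D$. Multiplying all the variables by $D$ does not change the steepness of a direction. So Theorem~\ref{th:steep} applies to the integer lattice $DL_D$, for which $\Gamma\le Dd(m+1)\Delta$ by \eqref{eq:norm}. Finally, $D=1$ for an IP, and $D\le\Delta!$ in general.
\end{proof}

\begin{example}
For the incidence matrix of a digraph $(V,E)$, steepest descent is minimum-mean cycle cancelling, and we have $\gamma=1$ and $\Gamma\le|V|$. Theorem~\ref{th:steep} gives $O(|E|^2|V|\log|V|)$ steps, which is the bound of \cite{GT89}. The worst case is $\Theta(|E|^2|V|)$ \cite{RG94}, so on this class the theorem is tight up to the logarithmic factor.

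For $N$-fold matrices with fixed blocks, $\Gamma$ is bounded independently of $N$ \cite{DHOW08}. Theorem~\ref{th:steep} then gives $O(N^2)$ steps, whereas the bound of \cite{DHL15} is a polynomial in $N$ whose degree depends on the blocks.
\end{example}

\subsection{The MIP Graver test set}

One might expect steepest descent to do at least as well when it can choose among all the directions of $\gmip(A)$. However, Lemma~\ref{le:drop} used the fact that a cancellation has size at least one. In $\gmip(A)$, cancellations can be arbitrarily small, and the conclusion fails. Consider
\[
A=\left(\begin{array}{cccc|cc}4&1&-1&0&4&0\\1&4&0&-1&0&4\end{array}\right)
\]
with real variables $y_1,y_2,s_1,s_2$ and integer variables $z_1,z_2$. For a positive integer $U$, take
\[
b=0,\qquad c=(0,0,0,0,-1,-1)^T,\qquad u=(1,1,\infty,\infty,U,U)^T .
\]

\begin{theorem}\label{th:lower}
On this instance, steepest descent on $\gmip(A)$ takes exactly $2U$ steps from the basic-integer solution $(1,0,4,1,0,0)^T$, and no ties occur. In particular, the number of steps is exponential in the encoding length of the instance, although the matrix is fixed.
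\end{theorem}

\begin{proof}
Consider a feasible point $x$ with $(y_1,y_2)=(\varepsilon,0)$, $0<\varepsilon\le1$ and $z_1<U$. The vector
\[
t^*=\Big(-\varepsilon,\ \frac\varepsilon4,\ 4-\frac{15\varepsilon}4,\ 0,\ 1,\ 0\Big)^T
\]
leads to a feasible point, has gain $1$, and has $1$-norm $5-5\varepsilon/2$. We claim that it is strictly steeper than every other improving vector $t=(\eta_1,\eta_2,\sigma_1,\sigma_2,\zeta_1,\zeta_2)^T$ with $x+t$ feasible.

Such a vector has gain $k=\zeta_1+\zeta_2\ge1$ and satisfies
\[
\eta_1\ge-\varepsilon,\qquad\eta_2\ge0,\qquad\sigma_1=4\eta_1+\eta_2+4\zeta_1,\qquad\sigma_2=\eta_1+4\eta_2+4\zeta_2 .
\]
We must show that $\|t\|_1>k(5-5\varepsilon/2)$ unless $t=t^*$. First,
\[
\|t\|_1\ge\|\zeta\|_1-\eta_1+\eta_2+\sigma_1+\sigma_2=\|\zeta\|_1+4k+4\eta_1+6\eta_2\ge\|\zeta\|_1+4k-4\varepsilon .
\]
This settles the case $k\ge2$, and also the case $k=1$ with $\|\zeta\|_1\ge3$. If $\zeta=(0,1)^T$, then $\|t\|_1\ge1-\eta_1+\sigma_2\ge5$. If $\zeta=(1,0)^T$, then
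\[
\|t\|_1\ge1-\eta_1+\eta_2+\sigma_1-\frac{\sigma_2}2=5+\frac{5\eta_1}2\ge5-\frac{5\varepsilon}2 .
\]
Equality requires $\sigma_2=0$ and $\eta_1=-\varepsilon$, that is, $t=t^*$. This proves the claim.

The vector $t^*$ is irreducible. Otherwise it would be a conformal sum of two nonzero vectors of $\ker_\X(A)$. Both could be added to $x$, and one of them would be at least as steep as $t^*$, contrary to the claim. Hence steepest descent chooses $t^*$, and the step length is $1$ because $y_1$ reaches zero.

The new point has $(y_1,y_2)=(0,\varepsilon/4)$. The instance is symmetric under exchanging the indices $1$ and $2$, so the argument repeats. Therefore $z_1$ and $z_2$ increase alternately by one unit until both equal $U$.
\end{proof}

For this matrix $D=60$. By Corollary~\ref{co:steep}, steepest descent on the finite set $\G(L_{60})$ solves the same instances in a number of steps that does not depend on $U$.

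\section{Concluding remarks}\label{se:end}

We have shown that augmentation solves every MIP in a number of steps that is polynomial in the encoding length of its matrix, as it does for LPs and IPs. There is no need to explore all the bases of the continuous part. For steepest descent, the choice of the test set is decisive: a finite set gives a bound of Goldberg--Tarjan type, whereas the complete set $\gmip(A)$ gives no bound in terms of the matrix.

Our results count steps, and they do not make a single step cheap. The test sets can be exponentially large, and the difficulty of a general MIP lies in searching them. Two questions remain open. The first is whether the factor $D$ in Corollary~\ref{co:steep} can be replaced by a polynomial in $\Delta$, perhaps with another finite test set. The second is whether the smallest set $\G^I(A)$ also admits a polynomial bound, independent of the objective, for separable convex functions.

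\end{document}
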